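# An Exact Convergence Criterion for Value-Function-Based Reinforcement-Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement-learning algorithms seek the fixed point of an operator $T$ that they can only sample. A theorem of Szepesvári and Littman deduces the convergence of such an algorithm from that of a simpler process, in which the value function inside the target is frozen. It requires every sampled update to contract, with a gain $\gamma<1$. We determine exactly when the reduction is valid for an arbitrary finite gain. On a finite state space, it is valid for all bounded runs if and only if $T$ is *loop-free*, meaning that nearly exact asynchronous relaxation cannot travel far and then return. Weighted maximum-norm contractions, stochastic shortest path operators, and gradient steps for strictly convex functions are loop-free. The relative update rates of the components are unrestricted, and the noise needs no martingale or Markov structure. At $\gamma=1$, a case the original work left open, boundedness is automatic for a loop-free operator with a fixed point. We also give a boundedness condition for larger gains, a convergence rate, and applications to learning from ergodic data.

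## 1 Introduction

A value-function-based learner moves each entry of a table toward a target computed from experience and from the table itself. It therefore has to average out noise while the quantity being averaged keeps changing. Szepesvári & Littman (1999) separated these two difficulties: if the averaging succeeds with the table frozen, and each update contracts, then the learner converges. They identified the contraction requirement as their most restrictive condition, and noted that the behavior of the process is unclear even when the contraction factor is one.

This paper replaces that requirement, for finite state spaces, by a necessary and sufficient condition on the limiting operator alone. Section 2 states the theorem and shows that its hypotheses are needed. Section 3 applies it to learning from ergodic data, over-relaxed Q-learning, and undiscounted problems. Section A proves the theorem, and Sections B and C prove two accompanying results.

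### 1.1 Frozen and Moving Targets

Let $\mathcal B$ be the space of bounded functions on a set $\mathcal X$, with the supremum norm $\|\cdot\|$. Products, inequalities, maxima and positive parts are taken componentwise. A typical algorithm is the relaxation process

$$V_{t+1}=(1-\alpha_t)V_t+\alpha_tP_tV_t,\qquad \alpha_t\in[0,1]^{\mathcal X},\tag{1}$$

where $P_t$ is a sampled version of an operator $T$. More generally, given random operators $T_t:\mathcal B\times\mathcal B\to\mathcal B$, consider

$$V_{t+1}=T_t(V_t,V_t)\tag{2}$$

together with the *frozen processes*

$$U^V_0=0,\qquad U^V_{t+1}=T_t(U^V_t,V).$$

For Equation (1), $T_t(U,V)=(1-\alpha_t)U+\alpha_tP_tV$, and each component of a frozen process is a weighted average.

Theorem 3 of Szepesvári & Littman (1999) says the following. Suppose that the frozen process at a fixed point $v^*$ of $T$ converges to $v^*$ with probability one (w.p.1). Suppose also that

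$$|T_t(U,v^*)-T_t(U',v^*)|\le G_t|U-U'|,\qquad |T_t(U,v^*)-T_t(U,V)|\le F_t(\|v^*-V\|+\lambda_t),\tag{3}$$

where $0\le F_t,G_t\le1$, $\lambda_t\to0$, and the products $\Pi_{s,t}=\prod_{k=s}^{t-1}G_k$ tend to zero uniformly on $\mathcal X$ for each $s$. If, for some $\gamma<1$,

$$F_t\le\gamma(1-G_t)\quad\text{for all large }t,\tag{4}$$

then $V_t\to v^*$ w.p.1.

For a relaxation process, Inequality (4) asks each sample $P_t$ to contract. Targets with negative coefficients or importance weights can violate this even when $T$ is a contraction. The obstacle to using only properties of $T$ is that components may move at very different speeds. While one component averages a few samples, the others may move a long way, in step with the noise in those samples. We will see that a condition on $T$ decides whether this can go on forever.

## 2 The Convergence Theorem

From now on $\mathcal X$ is finite unless stated otherwise. We write $B_R=\{V:\|V\|\le R\}$.

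### 2.1 Definitions and Theorem

**Definition 1.** The sequence $(T_t)$ *approximates* a nonrandom operator $T$ if, for each $V\in\mathcal B$, $U_t^V\to TV$ w.p.1. The approximation is *uniform* if w.p.1

$$\sup_{V\in\mathcal B}\frac{\|U_t^V-TV\|}{1+\|V\|}\to0 .$$

**Definition 2.** A *scheme for $T$* is a sequence $(T_t)$ that approximates $T$ and admits random functions $0\le G_t\le1$, $F_t\ge0$ and random numbers $\lambda_t\ge0$ satisfying the following w.p.1:

1. $T_t(U,V)-T_t(U',V)\le G_t\,(U-U')^+$ for all $U,U',V$;
2. $|T_t(U,V)-T_t(U,W)|\le F_t\,(\|V-W\|+\lambda_t)$ for all $U,V,W$, and $\lambda_t\to0$;
3. $\Pi_{s,t}\to0$ as $t\to\infty$, for every $s$;
4. the sequence $\Gamma_0=0$, $\Gamma_{t+1}=G_t\Gamma_t+F_t$ has a finite limit $\Gamma_\infty$.

We call $\|\Gamma_\infty\|$ the *gain* of the scheme.

Condition 1 is the first inequality of (3), imposed at every $V$, together with monotonicity in $U$. It holds for relaxation processes and for updates that overwrite an entry. No monotonicity in $V$ is assumed. Condition 4 puts no bound on the gain: if Inequality (4) holds with any finite $\gamma$, enlarging $F_t$ to equality gives $\Gamma_\infty=\gamma$.

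**Definition 3.** An *$\eta$-chain* of $T$ is a finite sequence $Z_0,\dots,Z_m$ with

$$Z_{k+1}=(1-a_k)Z_k+a_k(TZ_k+e_k),\qquad a_k\in[0,1]^{\mathcal X},\quad\|e_k\|\le\eta .$$

It is an *$\eta$-loop* if $Z_m=Z_0$. The operator $T$ is *loop-free* if, for every $R$, the supremum of the diameters of its $\eta$-loops in $B_R$ tends to zero as $\eta\to0$.

A chain may leave some components untouched. A *scaling limit* of $T$ is a locally uniform limit of maps $V\mapsto T(c_nV)/c_n$ with $c_n\to\infty$. We can now state the main result.

**THEOREM 4.** *Let $\mathcal X$ be finite and let $T:\mathcal B\to\mathcal B$ be Lipschitz. The following are equivalent.*

*(i) $T$ is loop-free.*

*(ii) For every scheme for $T$, w.p.1 every bounded solution of Equation (2) converges to a fixed point of $T$.*

*Moreover, let $T$ be loop-free with a fixed point $v^*$. Then a scheme for $T$ has $V_t\to v^*$ w.p.1, from every initial value, in each of the following cases:*

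*(A) $\lambda_t=0$ and Inequality (4) holds with $\gamma=1$;*

*(B) the gain is arbitrary, the approximation is uniform, $T$ is a non-expansion in some norm, and all scaling limits of $T$ are loop-free.*

The Lipschitz assumption is no restriction, since any operator that has a scheme is Lipschitz (Lemma 15).

Below gain one, the original argument needs only a small adjustment. We record it because it covers the original theorem in full: Inequality (4) gives $\Gamma_t\le\gamma+\Pi_{s,t}\Gamma_s$ for large $s$, hence $\limsup\|\Gamma_t\|\le\gamma$.

**PROPOSITION 5.** *In the theorem quoted in Section 1.1, with $\mathcal X$ arbitrary, Inequality (4) can be replaced by $\limsup\|\Gamma_t\|<1$.*

*Proof.* Let $\delta_t=|V_t-U_t^{v^*}|$ and $\varepsilon_t=\|U_t^{v^*}-v^*\|+\lambda_t$. As in the original proof, (3) gives $\delta_{t+1}\le G_t\delta_t+F_t(\|\delta_t\|+\varepsilon_t)$. Hence

$$\delta_t\le\Pi_{s,t}\delta_s+\Gamma_t\max_{s\le k<t}(\|\delta_k\|+\varepsilon_k).$$

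Take $g<1$ and $s$ such that $\|\Gamma_t\|\le g$ for $t\ge s$. Then $m_t=\max_{s\le k\le t}\|\delta_k\|$ satisfies $m_t\le\|\delta_s\|+g(m_t+\sup_k\varepsilon_k)$, so $\delta_t$ is bounded. Letting $t\to\infty$ and then $s\to\infty$ in the display gives $\limsup\|\delta_t\|\le g\limsup\|\delta_t\|$. □

Earlier results that allow expanding samples restrict either the noise or the update rates. Jaakkola, Jordan, & Singh (1994) and Tsitsiklis (1994) allow arbitrary update rates, but their hypotheses concern the conditional mean of each target given the past. The asynchronous ODE results of Borkar (1998) and Yu, Wan, & Sutton (2024) also require the components to be updated comparably often. Liu, Chen, & Zhang (2025) need only laws of large numbers at frozen arguments, but use one step size for all components. Mahadevan et al. (2026) treat Markovian noise on two time scales in a fixed order. Theorem 4 assumes only frozen convergence and allows any number of time scales, whose order may change forever.

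At gain one, Yu & Bertsekas (2013) proved the boundedness of Q-learning for shortest path problems. The results for general non-expansions of Abounadi, Bertsekas, & Borkar (2002) and Blaser & Zhang (2024) use comparable update rates. The latter allow a continuum of fixed points, which case (A) does not. Frozen inputs also appear in the small-gain theorem of Marcondes de Freitas & Sontag (2015), which requires monotone dependence on the input.

### 2.2 Loop-Free Operators and Relaxation Processes

Loop-freeness is an asynchronous analogue of the absence of nontrivial chain recurrence, a notion brought to stochastic approximation by Benaïm (1996). The next proposition, proved in Section B, verifies it for three classes of operators.

**PROPOSITION 6.**

*(a) A contraction in a weighted maximum norm is loop-free, and so are its scaling limits.*

*(b) A monotone maximum-norm non-expansion is loop-free if and only if, for every nonempty $\mathcal Y\subseteq\mathcal X$ and every choice of values outside $\mathcal Y$, the equations $(TV)(x)=V(x)$, $x\in\mathcal Y$, have at most one solution.*

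*(c) Let $f$ be strictly convex, with a gradient that is $L$-Lipschitz in the Euclidean norm, and let $0<h<2/L$. Then $T=I-h\nabla f$ is loop-free. If $f$ is strongly convex, $T$ is a Euclidean contraction and its scaling limits are loop-free.*

In particular, the contraction requirement can be moved from the samples to their limit.

**COROLLARY 7.** *In Equation (1), suppose that w.p.1 $\sum_t\alpha_t(x)=\infty$ for every $x$ and the $P_t$ have a common finite Lipschitz constant $\gamma$. Suppose that the frozen processes converge to $TV$, where $T$ is a weighted maximum-norm contraction with fixed point $v^*$. Then w.p.1 every bounded solution converges to $v^*$. If $\gamma\le1$ or the approximation is uniform, every solution does.*

*Proof.* Take $G_t=1-\alpha_t$, $F_t=\gamma\alpha_t$ and $\lambda_t=0$, and apply Theorem 4 and Proposition 6(a). □

### 2.3 Necessity of the Conditions

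The following examples show why Theorem 4 needs hypotheses that are unnecessary below gain one. The first four have gain exactly one.

*A unique fixed point is not enough.* Let $T(u,v)=(0,\operatorname{med}(-u,v,u))$, where med is the median. This is a non-expansion with $T^2=0$. It also contracts toward $0$ by a factor $1/2$ in the norm $\max(|u|,|v|/2)$, which would suffice under martingale noise (Tsitsiklis 1994). Start at $(1,1)$. In round $n\ge1$, overwrite $v$ by $\operatorname{med}(-u,v,u)+(-1)^n/n$ a total of $2n$ times, which brings it to $(-1)^n$. Then update $u$ with step size $1/n$ and target $(-1)^nv$. This is a scheme for $T$, yet $u$ stays at $1$ and $v$ oscillates.

*Approximation at $v^*$ alone is not enough.* The operators $T_t(U,V)=V$ approximate $T=0$ at $v^*=0$, but every solution is constant.

*Condition 1 must be one-sided.* The operators $T_t(U,V)=-(U+V)/2$ satisfy (3) everywhere with $F_t=G_t=1/2$, and approximate the contraction $TV=-V/3$. Here $V_{t+1}=-V_t$.

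*The state space must be finite.* On $\mathcal X=\{0,1,\dots\}$, let $z_t$ equal $1$ at $t$ and $-1$ elsewhere, and put $T_t(U,V)=(1-\|V-z_t\|)^+z_{t+1}$. For fixed $V$ this is nonzero for at most one $t$, so $T=0$. But $V_t=z_t$ is a solution.

*Automatic boundedness stops at gain one.* For any $\gamma>1$, the scalar operators $T_t(U,V)=\gamma(V-t)^+$ form a scheme for $T=0$. They have the solution $V_t=\gamma t/(\gamma-1)+\gamma/(\gamma-1)^2$.

*The gain must be finite.* Let $z_t=(-1)^t(1+2^{-t})$. Let $T_t(U,V)$ be a tent function of $V$ with value $z_{t+1}$ at $z_t$, the supports being disjoint. Conditions 1–3 hold and $T=0$, but $V_t=z_t$ is a solution.

### 2.4 Rate of Convergence

For a contraction, the asymptotic speed is governed by the contraction index of $T$, whatever the gain. The proof is in Section C.

**THEOREM 8.** *Let $T$ be a maximum-norm contraction with index $q$ and fixed point $v^*$. Consider a scheme for $T$ with $\lambda_t=0$ such that w.p.1, for all large $t$ and all $V$,*

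$$\|U_t^V-TV\|\le\varepsilon_t+\kappa_t\|V-v^*\|,\tag{5}$$

*where $\varepsilon_t\downarrow0$ and $\kappa_t\to0$. Let $E_s=\sup_{t\ge s}\|V_t-v^*\|$. Then w.p.1, for each $\eta>0$ there is a finite random $C$ such that*

$$E_t\le\big(q+(1-q)\|\Pi_{s,t}\|+\eta\big)E_s+C\varepsilon_s\qquad\text{for all }t\ge s\ge C .$$

Apart from $\eta$ and the value of $C$, this is the bound that (3) would give if Inequality (4) held with $\gamma=q$.

## 3 Analysis of Learning Algorithms

We now apply Theorem 4 to algorithms whose sampled updates need not contract.

### 3.1 Unbalanced Learning From Ergodic Data

Give each component $x$ a stationary ergodic data sequence $\xi^x_1,\xi^x_2,\dots$ and a measurable target function $\phi_x(V,\xi)$. The sequences may depend on one another arbitrarily. At each time some set of components is updated. If time $t$ is the $n$th update of $x$, then

$$V_{t+1}(x)=\Big(1-\frac1n\Big)V_t(x)+\frac1n\,\phi_x(V_t,\xi_n^x).\tag{6}$$

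The other components are unchanged.

**THEOREM 9.** *Assume the following.*

1. *$|\phi_x(V,\xi)-\phi_x(W,\xi)|\le\ell_x(\xi)\|V-W\|$, where $\ell_x(\xi^x_1)$ and $\phi_x(0,\xi_1^x)$ are integrable.*
2. *$\lim_{c\to\infty}\phi_x(cV,\xi)/c$ exists for all $x$, $V$ and $\xi$.*
3. *The operator $(TV)(x)=E[\phi_x(V,\xi_1^x)]$ is a weighted maximum-norm contraction, or a gradient step for a strongly convex function as in Proposition 6(c).*

*Then, on a single event of probability one, the process (6) converges to the fixed point of $T$ for every initial value and every update order in which each component occurs infinitely often.*

*Proof.* Put $G_t(x)=1-1/n$ and $F_t(x)=\ell_x(\xi_n^x)/n$ at the $n$th update of $x$, and $G_t(x)=1$, $F_t(x)=0$ at other times. Conditions 1–3 of Definition 2 hold with $\lambda_t=0$. After $n\ge1$ updates of $x$, $\Gamma_t(x)$ and $U_t^V(x)$ are the averages of $\ell_x$ and $\phi_x(V,\cdot)$ over $\xi^x_1,\dots,\xi_n^x$. The ergodic theorem gives Condition 4.

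For uniformity, define $g(h,W,\xi)=h\phi_x(W/h,\xi)$ on $(0,1]\times B_1$, and extend it to $h=0$ by Assumption 2. It is continuous in $h$ and $\ell_x(\xi)$-Lipschitz in $W$, hence jointly continuous. It is bounded by $|\phi_x(0,\xi)|+\ell_x(\xi)$. For a function that is continuous in a parameter from a compact metric space and has an integrable envelope, stationary ergodic averages converge uniformly in the parameter w.p.1 (Ranga Rao 1962). Taking $h=1/(1+\|V\|)$ and $W=hV$ gives uniform approximation.

The event on which these averages converge does not involve the update order. Each outcome in it, together with any admissible order, defines a deterministic scheme. Theorem 4(B) and Proposition 6 apply to that scheme. □

Kara & Yüksel (2024) proved convergence of ordinary discounted Q-learning under ergodic data, using the fact that each of its sampled targets contracts. Theorem 9 removes that requirement, and visit frequencies may vanish or fail to exist.

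### 3.2 Over-Relaxed and Multi-Step Q-learning

Consider a finite decision problem with discount factor $\beta<1$. The components are state-action pairs $(i,a)$, and a datum consists of a cost $c$ and a next state $j$ with marginal law $p(j|i,a)$. Over-relaxed Q-learning uses the target

$$w\big(c+\beta\min_bQ(j,b)\big)+(1-w)\min_bQ(i,b),\qquad 1\le w\le\min_{i,a}\frac1{1-\beta p(i|i,a)} .$$

Its mean is a contraction with index $1-w(1-\beta)$ (Kamanchi, Diddigi, & Bhatnagar 2020, Lemma 2). A sample with $j\ne i$, however, has Lipschitz constant $w\beta+w-1$. With $\beta=0.9$, $p(i|i,a)=1/2$ and $w=1.8$, the index is $0.82$ and the gain is $1.62$.

Kamanchi et al. prove convergence when each transition has law $p$ conditionally on the past. Theorem 9 gives it, with step sizes $1/n$, for all stationary ergodic data with integrable costs. Inequality (5) also holds, with $\kappa_t$ proportional to the error in the empirical transition frequencies.

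Theorem 9 likewise covers off-policy evaluation with truncated Retrace targets. These are affine in $Q$, and their mean is a contraction with index $\beta$ (Munos et al. 2016, Theorem 1). The rollouts need the correct marginal law but may be dependent.

### 3.3 Undiscounted Learning

Let $\mathcal X$ be the nonterminal states of a finite stochastic shortest path problem, so that

$$(TV)(x)=\min_a\Big(c(x,a)+\sum_{y\in\mathcal X}p(y|x,a)V(y)\Big).$$

Assume that some stationary policy terminates w.p.1 from every state, and that each stationary policy without this property has infinite cost from some state. Then $T$ has exactly one fixed point (Bertsekas & Tsitsiklis 1991).

Every nonterminal recurrent class of a stationary policy has positive mean cost. To see this, keep the policy on that class and use a terminating policy elsewhere. Consequently, treating fixed values outside a set $\mathcal Y$ as terminal costs gives another problem satisfying the same assumptions. By Proposition 6(b), $T$ is loop-free.

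Theorem 4(A) therefore applies to every scheme for $T$ with $\lambda_t=0$ and $F_t\le1-G_t$, whether or not its targets are monotone. One example is model-based learning that overwrites each entry infinitely often, using costs and substochastic transition estimates that converge to the true ones. This is the undiscounted, expected-cost counterpart of Theorem 7 of Szepesvári & Littman (1999).

## 4 Conclusions

On finite state spaces, the reduction from moving to frozen targets does not need contracting samples. For bounded runs, it holds at every finite gain exactly when the limiting operator is loop-free. Given a fixed point, boundedness is then automatic in the case $\gamma=1$ covered by (A). For weighted maximum-norm contractions, it follows from uniform approximation at any gain.

Several questions remain. We prove loop-freeness necessary when all finite gains are allowed, and a weaker condition may suffice for a prescribed gain. The constant in Theorem 8 comes from a compactness argument and is not explicit. We have also not treated communication delays.

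## A Proof of the Convergence Theorem

The proof alternates between two facts. If a path is consistent with the limiting operator, loop-freeness bounds the number of pieces of small diameter needed to cover it (Section A.1). If a path has boundedly many such pieces, frozen convergence can be used on each, so the path is consistent with the limiting operator. Section A.2 removes the circularity by induction on the number of moving components. Sections A.3 and A.4 apply this to schemes, and Section A.5 proves the converse.

### A.1 Confined Paths

In Sections A.1 and A.2, $S$ is a continuous loop-free operator. A *path* is a finite sequence in $\mathcal B$, and a *subpath* consists of consecutive terms.

**Definition 10.** A path $p$ is *$\eta$-confined* if, for all $s<t$,

$$\min(p_s,Sp_s,\dots,Sp_{t-1})-\eta\ \le\ p_t\ \le\ \max(p_s,Sp_s,\dots,Sp_{t-1})+\eta .\tag{7}$$

Every $\eta$-chain of $S$ is $\eta$-confined, as is every subpath of an $\eta$-confined path. Confined paths can also be *glued*. Suppose that $p$ and $p'$ are $\eta$-confined and $p'$ starts within $\rho$ of the end of $p$. Replacing the last point of $p$ by the whole of $p'$ gives a $(2\eta+\rho)$-confined path, by applying (7) on each side of the junction.

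**LEMMA 11.** *For all $R,\varepsilon>0$ there are $\eta>0$ and $N$ such that every $\eta$-confined path in $B_R$*

*(a) has diameter at most $\varepsilon$ if its endpoints are within $\eta$ of each other, and*

*(b) can be partitioned into at most $N$ subpaths of diameter at most $\varepsilon$.*

*Proof.* (a) Let $\eta\le1/3$, and let $p_0,\dots,p_m$, with $m\ge1$, be such a path. Put $W_k=p_{k\bmod m}$. Gluing $p$ to itself shows that $W$ satisfies (7) with $3\eta$ when $t-s\le m$. By periodicity it does so for all $s<t$. Define, componentwise,

$$Z_0=W_0,\qquad Z_{k+1}=\operatorname{med}(Z_k,SW_k,W_{k+1}).$$

We claim that $\|Z_t-W_t\|\le3\eta$. Suppose $Z_t(x)<W_t(x)$, and let $s<t$ be the last index with $Z_s(x)\ge W_s(x)$. For $s\le k<t$ the median is smaller than $W_{k+1}(x)$, so it equals $\max(Z_k,SW_k)(x)$. Therefore

$$Z_t(x)\ge\max(W_s,SW_s,\dots,SW_{t-1})(x)\ge W_t(x)-3\eta .$$

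The other sign is symmetric, which proves the claim.

The map taking $Z_{jm}(x)$ to $Z_{(j+1)m}(x)$ is continuous, nondecreasing and independent of $j$. Thus the bounded sequence $Z_{jm}(x)$ is monotone in $j$, and $\bar Z_k=\lim_jZ_{jm+k}$ exists for each $k$. This limit obeys the same recursion and the same bound, and $\bar Z_m=\bar Z_0$.

Each component of $\bar Z_{k+1}$ lies between the corresponding components of $\bar Z_k$ and $SW_k$. So $\bar Z$ is an $\omega(3\eta)$-loop in $B_{R+1}$, where $\omega$ is the modulus of continuity of $S$ on that ball. Finally, $\operatorname{diam}p\le\operatorname{diam}\bar Z+7\eta$, which is at most $\varepsilon$ for small $\eta$ by loop-freeness.

(b) Use the same $\eta$, and cut the path from left to right into maximal subpaths of diameter at most $\varepsilon$. The subpath joining the first points of any two pieces has diameter greater than $\varepsilon$. By (a), those first points are more than $\eta$ apart. Hence there are at most $(1+2R/\eta)^{|\mathcal X|}$ pieces. □

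**LEMMA 12.** *Suppose also that $S$ is a non-expansion in some norm and $Sv=v$. For all $R,\varepsilon>0$ there is an $\eta>0$ such that every $\eta$-confined path in $B_R$ starting within $\eta$ of $v$ has diameter at most $\varepsilon$. Further, $v$ is the only fixed point of $S$.*

*Proof.* Let $w\in B_R$ and $0<\kappa<1$. The iterates of $Z\mapsto SZ-\kappa(SZ-v)$ from $w$ converge to $v$, and stay in a ball $B_{R'}\supseteq B_R$ independent of $w$ and $\kappa$. Taking $\kappa$ small gives, for any $\eta>0$, an $\eta$-chain in $B_{R'}$ from $w$ to within $\eta$ of $v$.

Glue such a chain to the end of the given path. The result is $2\eta$-confined and has endpoints within $2\eta$, so Lemma 11(a) gives the first assertion.

If $v'$ is also fixed, the same construction gives $\eta$-chains from $v$ to within $\eta$ of $v'$, in a ball independent of $\eta$. The first assertion forces $v'=v$. □

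### A.2 Induction on the Moving Components

Frozen convergence will only give information about stretches on which the whole vector is nearly constant. The next definition describes this information.

**Definition 13.** A sequence of paths $p^n$ in a common ball *follows* $S$ if, for each $\delta>0$, there are $\varepsilon>0$ and nonnegative $r_n\to0$ with the following property. For all large $n$, if $s<t$ and $\{p^n_s,\dots,p^n_{t-1}\}$ has diameter at most $\varepsilon$, then

$$\min(p_s^n,Sp_s^n-\delta)-r_n\ \le\ p_t^n\ \le\ \max(p_s^n,Sp_s^n+\delta)+r_n .\tag{8}$$

The lengths of the paths are unrestricted, so the errors $r_n$ could in principle accumulate. The central lemma says that they do not.

**LEMMA 14.** *If $(p^n)$ follows $S$, then for each $\eta>0$ the path $p^n$ is $\eta$-confined for all large $n$.*

*Proof.* Say that a component *$\theta$-moves* on a path if two of its values there differ by more than $\theta$. We prove the following statement for $j=0,\dots,|\mathcal X|$.

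> $H(j)$: For each $\eta>0$ there is a $\theta>0$ such that, for all large $n$, every subpath of $p^n$ on which at most $j$ components $\theta$-move is $\eta$-confined.

The lemma is $H(|\mathcal X|)$, and $H(0)$ holds with $\theta=\eta$.

Assume $H(j-1)$ and fix $\eta$. Make the following choices, in order:

1. Take $\varepsilon$ and $r_n$ from Definition 13 with $\delta=\eta/2$.
2. Take $\eta'$ and $N$ from Lemma 11 for this $\varepsilon$ and the common ball.
3. Take $\theta'$ from $H(j-1)$ for $\eta'$, and put $\theta=\min(\theta',\eta/2)$.
4. Take $n$ so large that (8) and $H(j-1)$ apply and $(N+1)r_n\le\theta$.

Let $p$ be a subpath of $p^n$ on which at most $j$ components $\theta$-move. Suppose the upper bound in (7) fails, so that for some $x$ and $s<t$,

$$p_t(x)>m+\eta,\qquad m=\max(p_s,Sp_s,\dots,Sp_{t-1})(x).$$

Then $x$ is one of the components that $\theta$-move.

Put $z=m+\eta/2$. Let $b$ be the first index after $s$ with $p_b(x)>z+\theta$; then $b\le t$. Let $a$ be the last index in $[s,b)$ with $p_a(x)\le z$. For $a<k<b$ we have $z<p_k(x)\le z+\theta$. Hence at most $j-1$ components $\theta'$-move on this possibly empty subpath. It is therefore $\eta'$-confined, and splits into at most $N$ pieces of diameter at most $\varepsilon$.

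Adding the one-point piece $p_a$, we obtain indices $a=k_0<\dots<k_l=b$, with $l\le N+1$, such that (8) applies to each consecutive pair. For $i<l$ we have $s\le k_i<t$, so $(Sp_{k_i})(x)+\delta\le z$. Thus

$$p_{k_{i+1}}(x)\le\max(p_{k_i}(x),z)+r_n .$$

It follows that $p_b(x)\le z+(N+1)r_n\le z+\theta$, contradicting the choice of $b$. The lower bound in (7) is symmetric. □

### A.3 Comparison With Frozen Processes

**LEMMA 15.** *For a scheme for $T$, w.p.1 the operator $T$ has Lipschitz constant at most $\|\Gamma_\infty\|$, and $U_t^V\to TV$ uniformly on bounded sets.*

*Proof.* Let $\Lambda_0=0$ and $\Lambda_{t+1}=G_t\Lambda_t+F_t\lambda_t$. Then $\Lambda_t\le\Pi_{s,t}\Lambda_s+\Gamma_t\sup_{k\ge s}\lambda_k$, so $\Lambda_t\to0$. Conditions 1 and 2 give, by induction,

$$|U_t^V-U_t^W|\le\Gamma_t\|V-W\|+\Lambda_t .$$

For each pair $V,W$, therefore, $\|TV-TW\|\le\|\Gamma_\infty\|\,\|V-W\|$ w.p.1. Since $T$ is nonrandom, this holds for all pairs with the essential infimum of $\|\Gamma_\infty\|$ as the constant. W.p.1 the frozen processes converge at all rational $V$, and the display makes the convergence uniform on bounded sets. □

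Fix an outcome at which Conditions 1–4 and Lemma 15 hold. The rest of the argument is deterministic. A *run* is a sequence satisfying $Y_{k+1}=T_k(Y_k,Y_k)$ on some interval of times.

**LEMMA 16.** *If a run satisfies $\|Y_k-V\|+\lambda_k\le\rho$ for $s\le k<t$, then, for either sign,*

$$\big(\pm(Y_t-U_t^V)-\rho\Gamma_t\big)^+\le\Pi_{s,t}\big(\pm(Y_s-U_s^V)-\rho\Gamma_s\big)^+ .$$

*Proof.* Let $D_k=\pm(Y_k-U_k^V)$. By Conditions 1 and 2,

$$D_{k+1}\le G_kD_k^++\rho F_k\le G_k(D_k-\rho\Gamma_k)^++\rho\Gamma_{k+1}.$$

Iterating gives the result. □

We allow rescaling in the next lemma, so that it also serves for boundedness and rates.

**LEMMA 17.** *Let $Y^n$ be runs on $[s_n,t_n]$, with $s_n<t_n$ and $s_n\to\infty$. Let $v\in\mathcal B$ and $c_n>0$, and suppose that $p_k^n=(Y_k^n-v)/c_n$ lies in $B_R$ for $k<t_n$. Let $S$ be continuous, and suppose that*

$$\sigma_n=\sup_{k\ge s_n}\Big(\frac{\lambda_k}{c_n}+\sup_{W\in B_R}\Big\|\frac{U_k^{v+c_nW}-v}{c_n}-SW\Big\|\Big)\to0 .$$

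*Then $(p^n)$ follows $S$. In the situation of Definition 13 we have, more precisely,*

$$(\pm p_t^n-z)^+\le\Pi_{s,t}(\pm p_s^n-z)^++r_n\qquad\text{whenever }z\ge\pm Sp_s^n+\delta .\tag{9}$$

*Proof.* Choose $\varepsilon>0$ with $2\varepsilon\|\Gamma_\infty\|\le\delta$, and put

$$r_n=2\sigma_n+4\varepsilon\sup_{k\ge s_n}\|\Gamma_k-\Gamma_\infty\| .$$

Once $\sigma_n\le\varepsilon$, Lemma 16 applies with $V=Y_s^n$ and $\rho=2\varepsilon c_n$. Dividing by $c_n$ gives

$$(\pm p_t^n-M_t)^+\le\Pi_{s,t}(\pm p_s^n-M_s)^+,\qquad M_k=\pm\frac{U_k^V-v}{c_n}+2\varepsilon\Gamma_k .$$

Both $M_s$ and $M_t$ are within $r_n/2$ of $\mu=\pm Sp_s^n+2\varepsilon\Gamma_\infty$, and $\mu\le z$. Since $0\le\Pi_{s,t}\le1$,

$$\pm p_t^n\le\mu+\Pi_{s,t}(\pm p_s^n-\mu)^++r_n\le z+\Pi_{s,t}(\pm p_s^n-z)^++r_n .$$

This is (9). The choice $z=\max(\pm p_s^n,\pm Sp_s^n+\delta)$ gives (8). Taking $s=t_n-1$ in (8) shows that the final points also lie in a common ball. □

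### A.4 Convergence and Boundedness

*Proof that (i) implies (ii).* Suppose a bounded solution has two distinct cluster points $w$ and $w'$. Choose ever later segments whose endpoints both tend to $w$ and which contain points tending to $w'$. By Lemmas 15 and 17, with $v=0$, $c_n=1$ and $S=T$, these segments follow $T$. Lemmas 14 and 11(a) show that their diameters tend to zero, a contradiction.

So $V_t$ has a limit $V$. For any $\rho>0$, apply Lemma 16 with this $V$ and a large $s$, and let $t\to\infty$. Condition 3 gives $|V-TV|\le\rho\Gamma_\infty$. Hence $V=TV$. □

In case (A) we have $\Gamma_\infty\le1$, so $T$ is a non-expansion by Lemma 15. In both (A) and (B), therefore, $v^*$ is the only fixed point, by Lemma 12. It remains to prove boundedness.

*Proof of (A).* Start a run from $v^*$ at each time $n$. Suppose infinitely many of these runs reach a distance greater than $1$ from $v^*$, and stop each when it first does so. The stopped runs follow $T$ by Lemma 17. This contradicts Lemmas 14 and 12. Hence the run $Y$ started at any sufficiently late time is bounded.

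For large $t$, Conditions 1 and 2 give

$$|V_{t+1}-Y_{t+1}|\le(G_t+F_t)\|V_t-Y_t\|\le\|V_t-Y_t\| .$$

So $V_t$ is bounded too. □

*Proof of (B).* Suppose $V_t$ is unbounded. Put $s_n=n$ and $c_n=n(1+\|V_n\|)$, and let $t_n$ be the first time after $n$ with $\|V_{t_n}\|>c_n$.

By the Arzelà–Ascoli theorem, a subsequence of the maps $T(c_n\,\cdot)/c_n$ converges locally uniformly to some $S$. This $S$ fixes $0$, is a non-expansion in the same norm as $T$, and is loop-free by assumption. Uniform approximation gives $\sigma_n\to0$ in Lemma 17 along the subsequence, with $v=0$ and $R=1$.

Thus the paths $(V_k/c_n)_{s_n\le k\le t_n}$ follow $S$. Their initial points tend to $0$ and their final points lie outside $B_1$. This contradicts Lemmas 14 and 12. □

The comparison of two runs in (A) is a device used by Abounadi, Bertsekas, & Borkar (2002). The rescaling in (B) follows Jaakkola, Jordan, & Singh (1994) and Borkar & Meyn (2000), with subsequences used as by Liu, Chen, & Zhang (2025). Lemma 14 is the new ingredient that makes both devices work with only frozen convergence and arbitrary update rates.

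### A.5 Construction of a Non-Convergent Scheme

*Proof that (ii) implies (i).* Suppose $T$ is not loop-free. Then there are $R,\varepsilon>0$ and $\eta_n$-loops in $B_R$ of diameter at least $2\varepsilon$, with $\eta_n\to0$. Let $z_n$ be the initial point of the $n$th loop, and let $w_n$ be a point of it with $\|w_n-z_n\|\ge\varepsilon$. After passing to a subsequence and renumbering, $\|z_{n+1}-z_n\|\le n^{-2}$.

The loops may never update some components. We add updates of all components, with perturbations that hold the actual process in place but cancel in every frozen process. Put $\chi_n(V)=\min(1,\|V-z_n\|/\varepsilon)$ and

$$b_n(V)=(1-\chi_n(V))(z_n-Tz_n)+\chi_n(V)(Tw_n-w_n).$$

These maps are uniformly bounded and uniformly Lipschitz. Also $(T-b_n)(w_n)=w_n$ and $(T+b_n)(z_n)=z_n$.

Define a deterministic relaxation process starting from $z_1$. Round $n$ has four stages:

1. Follow the $n$th loop from $z_n$ to $w_n$, using its steps $\alpha_t=a_k$ and the operators $P_t=T+e_k$.
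2. Take one step with $\alpha_t\equiv1/n$ and $P_t=T-b_n$. The process stays at $w_n$.
3. Follow the rest of the loop back to $z_n$.
4. Take one step with $\alpha_t\equiv1/n$ and $P_t=T+b_n+n(z_{n+1}-z_n)$. The process moves to $z_{n+1}$.

This solution is bounded and does not converge. The $P_t$ have a common Lipschitz constant $\gamma$, and $\sum_t\alpha_t(x)=\infty$ for all $x$. So Conditions 1–4 hold with $G_t=1-\alpha_t$, $F_t=\gamma\alpha_t$ and $\lambda_t=0$.

To check approximation, fix $V$. Let $J_t=-b_n(V)/n$ when stage 2 of round $n$ has been completed and stage 4 has not, and let $J_t=0$ otherwise. Then

$$\alpha_t(P_tV-TV)=\alpha_t\tilde e_t+J_{t+1}-J_t,$$

where $\|\tilde e_t\|\le\max(\eta_n,1/n)$ in round $n$. Hence $D_t=U_t^V-TV-J_t$ satisfies

$$D_{t+1}=(1-\alpha_t)D_t+\alpha_t(\tilde e_t-J_t).$$

Since $\tilde e_t\to0$ and $J_t\to0$, we get $D_t\to0$ and $U_t^V\to TV$. We have constructed a scheme for $T$ that violates (ii). □

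Theorem 4 is now proved.

## B Verifying Loop-Freeness

This section proves Proposition 6. Parts (a) and (b) use a box argument in the spirit of Bertsekas & Tsitsiklis (1989).

Suppose a continuous $T$ is not loop-free. Take $\eta_n$-loops in a fixed ball, with $\eta_n\to0$ and diameters at least some $\varepsilon>0$. Along a subsequence, their componentwise minima and maxima converge to vectors $l\le u$ with $l\ne u$.

A nonconstant component of a loop reaches its maximum from below at some step, and the target of that step is at least the maximum. The symmetric statement holds for the minimum. Passing to the limit, for each $x$ with $l(x)<u(x)$ there are $V,W\in[l,u]$ such that

$$(TV)(x)\ge u(x),\qquad(TW)(x)\le l(x).\tag{10}$$

*Proof of (a).* Let the norm be $\|V\|_w=\max_x|V(x)|/w(x)$, and apply (10) at an $x$ attaining $\|u-l\|_w$. Then $\|TV-TW\|_w\ge\|u-l\|_w>0$, while $\|V-W\|_w\le\|u-l\|_w$. This is impossible for a contraction. Scaling limits are contractions in the same norm, so they too are loop-free. □

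*Proof of (b).* Suppose $T$ is not loop-free. Put $m=\|u-l\|$ and $\mathcal Y=\{x:u(x)-l(x)=m\}$. By (10) and monotonicity, $Tu\ge u$ and $Tl\le l$ on $\mathcal Y$. For small $\rho\ge0$, the vector $u_\rho=u-\rho\mathbf 1_{\mathcal Y}$ has $\|u_\rho-l\|=m-\rho$. Non-expansiveness then gives, on $\mathcal Y$,

$$u_\rho\le Tu-\rho\le Tu_\rho\le Tl+m-\rho\le u_\rho .$$

So the equations on $\mathcal Y$ have several solutions with the same values outside $\mathcal Y$.

Conversely, if $T$ is loop-free, fixing the values outside any $\mathcal Y$ gives a loop-free non-expansion of $\mathbb R^{\mathcal Y}$. It has at most one fixed point by Lemma 12. □

*Proof of (c).* Suppose there are loops as above. Let $z_n$ maximize $f$ on the $n$th loop, and assume $z_n\to z$. Let $K$ be a closed ball about $z$ of positive radius less than $\varepsilon/2$, so small that each partial derivative of $f$ that is nonzero at $z$ has no zero in $K$.

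For large $n$, go backward around the loop from $z_n$ to the first point $y_n$ outside $K$, and let $y_n'$ be its successor. Along a subsequence, $y_n\to y\ne z$ and $y_n'\to y'$. Both $f(y)$ and $f(y')$ are at most $f(z)$.

Between $y_n'$ and $z_n$ the loop stays in $K$. For large $n$, a component with $\partial_xf(z)>0$ cannot rise there, and one with $\partial_xf(z)<0$ cannot fall. Hence $\nabla f(z)\cdot(y'-z)\ge0$. Strict convexity and $f(y')\le f(z)$ now force $y'=z$.

Passing to the limit in the step from $y_n$ to $y_n'$ gives $z-y=-ha\nabla f(y)$ for some $a\in[0,1]^{\mathcal X}$. Therefore

$$f(z)\le f(y)+\nabla f(y)\cdot(z-y)+\frac L2\|z-y\|_2^2\le f(y)-\Big(\frac1h-\frac L2\Big)\|z-y\|_2^2<f(y),$$

a contradiction.

If $f$ is strongly convex, it is standard that $I-h\nabla f$ is a Euclidean contraction for $0<h<2/L$. A locally uniform limit of the gradient fields $\nabla f(c_n\,\cdot)/c_n$ is a gradient field with the same Lipschitz and strong monotonicity bounds. So the argument above applies to every scaling limit. □

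## C Proof of the Rate Theorem

Inequality (5) implies uniform approximation. By Theorem 4(B) and Proposition 6(a), the $E_s$ are finite.

Suppose the conclusion of Theorem 8 fails for some $\eta$. Since $\|\Pi_{s,t}\|$ is nonincreasing in $t$, there are then times $t_n>s_n\ge n$ with

$$\|V_{t_n}-v^*\|>\big(q+(1-q)\|\Pi_{s_n,t_n}\|+\eta\big)E_{s_n}+n\varepsilon_{s_n}.\tag{11}$$

Put $c_n=E_{s_n}$. Inequality (11) gives $c_n>0$ and $\varepsilon_{s_n}/c_n<1/n$. The paths $p^n_k=(V_k-v^*)/c_n$, for $s_n\le k\le t_n$, lie in $B_1$.

Along a subsequence, the maps $W\mapsto(T(v^*+c_nW)-v^*)/c_n$ converge locally uniformly to a contraction $S$ with index $q$ and $S0=0$. This $S$ is loop-free. By (5), Lemma 17 applies with $v=v^*$. Take $\delta=\eta/2$ there, with the corresponding $\varepsilon$ and $r_n$.

By Lemmas 14 and 11(b), for large $n$ the path $p^n$ splits into at most $N$ pieces of diameter at most $\varepsilon$, where $N$ does not depend on $n$. Since $\|Sp_k^n\|\le q$, Inequality (9) applies on every piece with the constant $z=q+\eta/2$. Combining these inequalities, for both signs, gives

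$$\|p^n_{t_n}\|\le q+\eta/2+(1-q)\|\Pi_{s_n,t_n}\|+Nr_n .$$

For large $n$ this contradicts (11). □
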